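# DEGREES, EDGES AND LONG POLYGONS, OR DIRAC AND ERDŐS–GALLAI TYPE THEOREMS FOR $P_k$-CRITICAL GRAPHS

Claude

*Autonomous unpublished manuscript*

A graph is *hypomatchable* if the deletion of any one vertex leaves a graph with a perfect matching. A path or cycle is *nice* if the vertices outside it can be perfectly matched. The *$P_k$-critical* graphs of Cornuéjols and Pulleyblank are the hypomatchable graphs in which no nice odd cycle has more than $k$ edges. They are the obstructions to a perfect 2-matching all of whose polygons are longer than $k$. We ask how large the degrees in such a graph can be, and obtain three results.

1. A nonseparable hypomatchable graph with $n\ge 3$ vertices and minimum degree $d$ has a nice odd cycle of length at least $\min(n,2d+1)$. Hence, for odd $k$, a nonseparable $P_k$-critical graph with more than $k$ vertices has a vertex of degree at most $(k-1)/2$. This is best possible for all odd $n>k\ge5$.
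2. Any two vertices of a nonseparable hypomatchable graph are joined by a nice path which contains a third vertex together with all its neighbours.
3. For fixed odd $k\ge3$ and odd $n$, the greatest number of edges in a $P_k$-critical graph with $n$ vertices is $\frac{k-3}{4(k-1)}n^2+O(n^{3/2})$.

## 1. Introduction

A *perfect 2-matching* of a graph assigns 0, 1 or 2 to each edge so that the sum at every vertex is 2. The edges of value 1 form disjoint cycles, its *polygons*. A graph has property $P_k$ if it has a perfect 2-matching in which every polygon has more than $k$ edges. It is *$P_k$-critical* if it lacks this property but acquires it when any one vertex is deleted.

Cornuéjols and Pulleyblank [2] introduced these properties as relaxations of Hamiltonicity. They proved that $G$ has property $P_k$ exactly when no vertex set $S$ leaves more than $|S|$ $P_k$-critical components in $G-S$. They also described the $P_5$-critical graphs, and their description shows that those with more than five vertices have a vertex of degree 2. This observation suggests two questions for general $k$.

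1. How large can the minimum degree of a nonseparable $P_k$-critical graph be?
2. How many edges can a $P_k$-critical graph have?

We have not found either question in the literature. Later work on $P_k$, such as Pap's solution [10] of the weighted problem, is polyhedral and algorithmic. For graphs with no long cycle of any kind the answers are classical, and we begin with these.

Graphs are finite and simple. A connected graph is *nonseparable* if it has no cut vertex. For a vertex set $U$ of a graph $H$, we write $H[U]$ for the induced subgraph and $N_H(U)$ for the set of vertices outside $U$ that have a neighbour in $U$. The length of a path or cycle is its number of edges, and "odd" and "even" refer to this length.

**Theorem 1.1.** (Dirac [3]) *A nonseparable graph with $n\ge3$ vertices and minimum degree $d$ has a cycle of length at least $\min(n,2d)$.*

**Theorem 1.2.** (Voss, Zuluaga [11]) *A nonseparable nonbipartite graph with minimum degree $d\ge3$ and more than $2d$ vertices has an odd cycle of length at least $2d-1$.*

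**Theorem 1.3.** (Erdős, Gallai [4])
a) *If $u\neq v$ are vertices of a nonseparable graph with at least three vertices, and all other vertices have degree at least $d$, then some path from $u$ to $v$ has length at least $d$.*
b) *A graph with $n$ vertices and no cycle longer than $k\ge2$ has at most $k(n-1)/2$ edges.*

These theorems give no control over what is left when the path or cycle is removed, and so they do not produce perfect 2-matchings. The difference is considerable. In Section 5 we shall meet nonseparable $P_5$-critical graphs in which half of the vertices form a clique.

Our tool from matching theory is the following case of the Gallai–Edmonds theorem. A matching is *near-perfect* if it misses exactly one vertex. We let $D(H)$ be the set of vertices $v$ for which $H-v$ has a perfect matching. Thus $H$ is hypomatchable (or factor-critical) when $D(H)=V(H)$.

**Theorem 1.4.** (Gallai, Edmonds; see [9]) *If $H$ has a near-perfect matching, then the components of $H[D(H)]$ are hypomatchable, and there are exactly $|N_H(D(H))|+1$ of them.*

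In particular, if $D(H)$ consists of one vertex, then that vertex is isolated in $H$.

## 2. Degree conditions for the relaxations $P_k$

A subgraph $F$ of $G$ is *nice* if $G-V(F)$ has a perfect matching. The word *conformal* is also in use; see [6]. For a hypomatchable graph $G$ with at least three vertices, let $c(G)$ be the length of a longest nice odd cycle.

By Theorems 2.2 and 3.1 of [2], a graph is $P_k$-critical if and only if it is hypomatchable and has no nice odd cycle longer than $k$. We therefore need to consider only odd $k$. Our main result is the following.

**Theorem 2.1.** *Let $G$ be a nonseparable hypomatchable graph with $n\ge3$ vertices, each of degree at least $d$. Then $c(G)\ge\min(n,2d+1)$.*

For hypomatchable graphs this strengthens both Theorem 1.1 and Theorem 1.2, since the cycle is at once long, odd and nice. It also answers the first question.

**Corollary 2.2.** *Let $k$ be odd. Every nonseparable $P_k$-critical graph with more than $k$ vertices has a vertex of degree at most $(k-1)/2$.*

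For $k=3$ this says that no nonseparable $P_3$-critical graph is larger than a triangle, as was shown in [1]. For $k=5$ it is the nonseparable case of the observation from [2] quoted above. The bound is attained for every odd $k\ge5$ and every odd number of vertices greater than $k$ (Remark 6.1).

The proof rests on a lemma about nice paths, which also yields a counterpart of Theorem 1.3(a).

**Theorem 2.3.** *Let $u$ and $v$ be distinct vertices of a nonseparable hypomatchable graph. There is a nice path from $u$ to $v$ which contains some vertex $z\notin\{u,v\}$ together with all the neighbours of $z$.*

The answer to the second question is quite unlike Theorem 1.3(b). The minimum degree is bounded, but for $k\ge5$ the average degree can grow linearly with $n$.

**Theorem 2.4.** *Fix an odd integer $k\ge3$. For odd $n$, the maximum number of edges of a $P_k$-critical graph with $n$ vertices is*
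$$\frac{k-3}{4(k-1)}\,n^2+O(n^{3/2}).$$
*For $k\ge5$ the same holds when only nonseparable graphs are admitted.*

Section 3 contains the lemma on paths and the proof of Theorem 2.3. Theorem 2.1 is proved in Section 4 and Theorem 2.4 in Section 5. In Section 6 we examine the sharpness of Theorem 2.1 and the need for its hypotheses.

## 3. Properties of traps and nice paths

The usual proof of Theorem 1.3(a) deletes one end of the required path and continues inside an end block of what remains (see [8, Problem 10.19]). We follow the same plan. However, hypomatchability does not survive the deletion of a vertex, so we need a wider notion than that of an end block.

A nonempty vertex set $U$ of a graph $H$ is a *trap* of $H$ if one of the following holds.

(T1) $|N_H(U)|=1$ and $H[U\cup N_H(U)]$ is hypomatchable.

(T2) $H[U]$ has exactly $|N_H(U)|$ components, and all of them are hypomatchable.

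A trap is *minimal* if no proper subset of it is a trap.

**Lemma 3.1.**
a) *Let $U$ be a trap of an induced subgraph $H'$ of $H$. If $U$ has no neighbour in $V(H)-V(H')$, then $U$ is a trap of $H$.*
b) *If $y\in D(H)$ and $D(H)\ne\{y\}$, then $D(H)-\{y\}$ contains a minimal trap of $H$.*
c) *Let $G$ be nonseparable and hypomatchable, with at least three vertices. Its traps are the sets $V(G)-\{v\}$. Every trap of a proper induced subgraph $H$ of $G$ has a neighbour in $V(G)-V(H)$.*

**Proof.** Part (a) is immediate from the definition.

For (b) it suffices to find some trap in $D-\{y\}$, where $D=D(H)$. Let $K$ be the vertex set of the component of $H[D]$ that contains $y$. If $K=D$, then $N_H(D)$ is empty by Theorem 1.4, and $D-\{y\}$ satisfies (T1). Otherwise let $U=D-K$. Then $H[U]$ has $|N_H(D)|$ components and $N_H(U)\subseteq N_H(D)$. A perfect matching of $H-y$ joins each of these odd components to its own vertex of $N_H(U)$. So $N_H(U)=N_H(D)$, and (T2) holds.

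For (c), suppose that $U$ satisfies (T2) in $G$, and take $b\in N_G(U)$. The odd components of $G[U]$ have too few neighbours in $G-b$ for a perfect matching to exist, a contradiction. If $U$ satisfies (T1), then $U\cup N_G(U)=V(G)$, because $G$ has no cut vertex. Conversely, each set $V(G)-\{v\}$ satisfies (T1). The last assertion now follows from (a). □

**Lemma 3.2.** *Let $H$ have a near-perfect matching, and let $U\subseteq D(H)$ be a minimal trap of $H$. For all $u\in U$ and $v\in D(H)-U$ there is a nice path of $H$ from $u$ to $v$ which contains some $z\in U$ together with all its neighbours in $H$. If $U\ne\{u\}$, we can take $z\ne u$.*

**Proof.** We use induction on $|V(H)|$. Write $N=N_H(U)$ and $H_0=H[U\cup N]$.

Let $M_u$ and $M_v$ be perfect matchings of $H-u$ and $H-v$. Their symmetric difference contains a path from $v$ to $u$. Let $P$ be the part of this path from $v$ to its first vertex $b$ in $H_0$. Since $v\notin U$, we have $b\in N$.

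We claim that no edge of $M_v$ has exactly one end in $V(P)\cup V(H_0)$. The interior vertices of $P$ are matched along $P$, so only the vertices of $H_0$ need attention.

- Under (T2), $M_v$ joins every component of $H[U]$ to $N$. It therefore matches all of $N$ into $U$.
- Under (T1), $|U|$ is even and $N=\{b\}$, so $M_v$ matches $U$ within itself. If $b\ne v$, the path passes from $b$ into $U$ by an edge of $M_u$. Hence the edge of $M_v$ at $b$ lies on $P$.

This proves the claim. So $M_v$ perfectly matches the vertices outside $V(P)\cup V(H_0)$. It remains to find a nice path of $H_0$ from $b$ to $u$ that contains a suitable $z$ and its neighbours, all of which lie in $H_0$.

The minimality of $U$ and Lemma 3.1(a) give the following.

(3.1) *If a proper subset $U'$ of $U$ is a trap of an induced subgraph $H'$ of $H_0$, then $U'$ has a neighbour in $V(H_0)-V(H')$.*

*Case 1. $U$ satisfies (T2).* Let $m=|N|$ and $H'=H_0-b$. Any $i$ components of $H[U]$ have at least $i$ neighbours in $N$, as $M_v$ shows. If $0<i<m$ they have at least $i+1$, since otherwise their union would be a smaller trap. By Hall's theorem, any $m-1$ of the components can be matched onto $N-\{b\}$. As the components are hypomatchable, $U\subseteq D(H')$. On the other hand, deleting a vertex of $N-\{b\}$ from $H'$ leaves $m$ odd components with at most $m-2$ neighbours. Thus $D(H')=U$.

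If $U=\{u\}$, then $H_0$ is the edge $bu$, and we take this edge with $z=u$. Otherwise Lemma 3.1(b) gives a minimal trap $U'\subseteq U-\{u\}$ of $H'$. By (3.1), $b$ has a neighbour $u'\in U'$. By induction, $H'$ has a nice path from $u'$ to $u$ that contains some $z\in U'$ and all its neighbours in $H'$. Adding the edge $bu'$ gives the required path.

*Case 2. $U$ satisfies (T1).* Let $H'=H_0-b-u$. Let $u_1$ be the mate of $u$ in a perfect matching of $H_0-b$, and let $b_1$ be the mate of $b$ in a perfect matching of $H_0-u$. Both belong to $D(H')$.

If $D(H')$ consists of a single vertex $z$, then $z=u_1=b_1$ is isolated in $H'$, and the path $b,z,u$ is as required. Otherwise let $U'\subseteq D(H')-\{b_1\}$ be a minimal trap of $H'$. If $u$ has a neighbour $u'\in U'$, apply the induction hypothesis to $u'$ and $b_1$. If not, then $u_1\notin U'$, and $b$ has a neighbour $u'\in U'$ by (3.1). In that event apply the induction hypothesis to $u'$ and $u_1$.

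Either way we obtain a nice path of $H'$ from a neighbour of $b$ to a neighbour of $u$. It contains some $z\in U'$ and all its neighbours in $H'$. We add $b$ and $u$ at its ends. □

**Proof of Theorem 2.3.** Let $G$ be the graph. By Lemma 3.1(c), the set $U=V(G)-\{v\}$ is a minimal trap, and it has at least two elements. Apply Lemma 3.2 with $H=G$. □

When $u$ and $v$ are adjacent, the path closes to a nice odd cycle through the edge $uv$.

## 4. A Dirac type theorem

Throughout this section $G$ is a nonseparable hypomatchable graph with $n\ge3$ vertices, each of degree at least $d$.

A familiar route to results like Theorem 1.1 is to take a longest cycle and attach to it a long path whose ends have many neighbours on the cycle (see for instance Fan [5]). Every arc between two attachments must then be long. For nice cycles this argument applies only to odd arcs, because the interior of an even arc has no perfect matching. What it does produce is a long *even* cycle. We convert that cycle into a long odd one by a second use of Lemma 3.2.

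A *theta* is the union of three internally disjoint paths between two distinct vertices, two of the paths being odd and one even. The two odd paths form its *even cycle*.

**Lemma 4.1.** *If $G$ has a nice theta whose even cycle has length $2m$, then $c(G)\ge\min(2m+1,\,m+d)$.*

**Proof.** Let $Z$ be the even cycle, let $A$ and $B$ be its two colour classes, and put $H=G-V(Z)$ and $D=D(H)$. For $w\in V(H)$, let $a(w)$ and $b(w)$ be the numbers of neighbours of $w$ in $A$ and in $B$.

The interior of the even path of the theta is a nice path of $H$ with an odd number of vertices, so its ends lie in $D$. The ends of the even path itself have different colours. Hence $a$ is positive somewhere on $D$, and so is $b$.

We first find a nice path $Q$ of $H$, with $t$ vertices and ends $x,y$ (equal if $t=1$), such that
$$a(x)\ge1,\qquad b(y)\ge1,\qquad t+a(x)+b(y)\ge d+1. \tag{4.1}$$
Let $x_0$ maximize $a$ on $D$. If $D=\{x_0\}$, then $x_0$ is isolated in $H$, and we take $Q=x_0$. Otherwise let $U\subseteq D-\{x_0\}$ be a minimal trap of $H$.

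- If $U$ has a neighbour in $B$, let $x=x_0$ and let $y$ maximize $b$ on $U$.
- If not, then $U$ has a neighbour in $A$ by Lemma 3.1(c). Let $x$ maximize $a$ on $U$, and let $y$ be any vertex of $D$ with $b(y)\ge1$.

In both cases $x,y\in D$ and exactly one of them lies in $U$. Moreover $a(z)\le a(x)$ and $b(z)\le b(y)$ for all $z\in U$. So every $z\in U$ has at least $d-a(x)-b(y)$ neighbours in $H$, and the path given by Lemma 3.2 satisfies (4.1).

Let $X$ be the set of neighbours of $x$ in $A$, and $Y$ the set of neighbours of $y$ in $B$. Take a shortest arc of $Z$ between $X$ and $Y$. Its length $j$ is odd, so its interior has a perfect matching. Replacing this arc by the path through $Q$ gives a nice cycle of length $2m-j+t+1$. This length is odd because $t$ is odd.

If $j=1$, the length is at least $2m+1$. If $j\ge3$, then $X\cup Y$ cuts $Z$ into $a(x)+b(y)$ arcs. Each has length at least 2, and at least two have length at least $j$. Therefore
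$$2m\ge 2j+2\bigl(a(x)+b(y)-2\bigr).$$
By (4.1), our cycle has length at least $m+a(x)+b(y)+t-1\ge m+d$. □

**Lemma 4.2.** *Let $C$ be a nice odd cycle of $G$ which is not Hamiltonian. Put $R=G-V(C)$, and let $s(w)$ denote the number of neighbours of $w$ on $C$. Then $R$ has a nice path $Q$, with an even number $t$ of vertices and with ends $x,y$, for which one of the following holds.*

(i) *$t\ge d-1$, and there are distinct vertices $p,q$ of $C$ adjacent to $x,y$ respectively.*

(ii) *$s(x)\ge s(y)\ge2$ and $t+s(y)\ge d+1$.*

**Proof.** Every nice path of $R$ has an even number of vertices, since $R$ does. Let $x_0$ maximize $s$ on $V(R)$, and let $x_1$ be its mate in a perfect matching of $R$. As $G$ is connected, $s(x_0)\ge1$.

*Case 1. $s(x_0)=1$.* Let $p$ be the neighbour of $x_0$ on $C$, and put $H=G[V(R)\cup\{p\}]$. Both $p$ and $x_1$ belong to $D(H)$, so $H$ has a minimal trap $U\subseteq D(H)-\{p\}$. By Lemma 3.1(c), some $y\in U$ is adjacent to a vertex $q\ne p$ of $C$. Every vertex of $U$ has at least $d-1$ neighbours in $H$. Hence Lemma 3.2 gives a nice path of $H$ from $y$ to $p$ with at least $d$ vertices. Removing $p$ leaves a path that satisfies (i).

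*Case 2. $s(x_0)\ge2$.* Put $x=x_0$, $H=R-x$ and $D=D(H)$, so that $x_1\in D$. The graph $H[D]$ has more odd components than it has neighbours in $H$, while $G-x$ has a perfect matching. So some $v\in D$ has $s(v)\ge1$.

We construct a nice path $Q$ of $R$ from $x$ to a vertex $y$ with
$$s(y)\ge1,\qquad t+s(y)\ge d+1. \tag{4.2}$$
If $D=\{x_1\}$, then $x_1=v$ is isolated in $H$, and the edge $xx_1$ will do. Otherwise let $U\subseteq D-\{x_1\}$ be a minimal trap of $H$.

- If $U$ has a neighbour on $C$, let $y$ maximize $s$ on $U$, and apply Lemma 3.2 to $y$ and $x_1$.
- If not, then $v\notin U$, and $x$ has a neighbour $u\in U$ by Lemma 3.1(c). Let $y=v$, and apply Lemma 3.2 to $u$ and $y$.

In both cases we extend the resulting path to $x$ and obtain a nice path $Q$ of $R$. It contains a vertex $z$ with $s(z)\le s(y)$, together with all the neighbours of $z$ in $R$. This gives (4.2).

If $s(y)\ge2$, then (ii) holds. If $s(y)=1$, then $t\ge d$, and (i) holds because $s(x)\ge2$. □

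**Proof of Theorem 2.1.** Let $C$ be a longest nice odd cycle and let $\ell$ be its length. Suppose that $\ell<n$ and $\ell\le2d-1$. We shall find a nice theta whose even cycle has length at least $2d$. Lemma 4.1 then gives $c(G)\ge2d>\ell$, a contradiction.

Take $Q,x,y,t$ from Lemma 4.2. Let $p,q$ be distinct vertices of $C$ adjacent to $x,y$ respectively, and let $j(p,q)$ be the length of the odd arc of $C$ between them. The union of $C$, $Q$ and the edges $px,qy$ is a nice theta, and its even cycle has length $j(p,q)+t+1$. Replacing the odd arc by the path through $Q$ gives a nice odd cycle of length $\ell-j(p,q)+t+1$. By the choice of $C$,
$$j(p,q)\ge t+1. \tag{4.3}$$
If (i) holds, the even cycle has length at least $2t+2\ge2d$, as required.

Suppose then that (ii) holds, and write $s=s(y)$. Number the vertices of $C$ in cyclic order by the residues modulo $\ell$, and let $C^*$ be the cycle on the residues modulo $2\ell$. Since $\ell$ is odd, each vertex of $C$ has one even and one odd representative on $C^*$. Colour red the even representatives of $s$ neighbours of $x$ on $C$. Colour blue the odd representatives of the $s$ neighbours of $y$ on $C$.

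Two vertices of the same colour are at distance at least 2 on $C^*$. A red and a blue vertex, representing $p$ and $q$, are at distance $\ell$ if $p=q$ and at distance $j(p,q)<\ell$ otherwise. The second possibility does occur, since $s\ge2$. So by (4.3) every red–blue distance is at least $t+1$.

The coloured vertices cut $C^*$ into $2s$ arcs. If four or more of these had ends of different colours, we would have
$$2\ell\ge4(t+1)+2(2s-4)=4(t+s-1)\ge4d,$$
which is false. So there are exactly two such arcs, and the red and blue vertices occur in a cyclic order
$$r_s,\dots,r_1,\;b_1,\dots,b_s.$$
For $i\in\{s-1,s\}$, both arcs of $C^*$ between $r_1$ and $b_i$ have length at least $t+1+2(s-2)$. At most one of $b_{s-1},b_s$ represents the same vertex of $C$ as $r_1$. We thus obtain distinct $p,q$ with $j(p,q)\ge t+2s-3$. The even cycle of the corresponding theta has length at least $2(t+s-1)\ge2d$. □

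## 5. Counting the edges of $P_k$-critical graphs

In this section $k=2h+1$ with $h\ge1$ fixed, so that $(k-3)/(k-1)=1-1/h$. The implied constants may depend on $k$. We begin with the lower bound of Theorem 2.4. The construction resembles Hetyei's densest graphs with a unique perfect matching [7], but has only $h$ levels.

**Proposition 5.1.** *For every large odd $n$ there is a $P_k$-critical graph with $n$ vertices and $(1-1/h)n^2/4+O(n)$ edges. It is nonseparable if $h\ge2$.*

**Proof.** Take a vertex $r$ and a perfect matching $M$ on $n-1$ further vertices. Put $\lambda(r)=0$. Divide $M$ as evenly as possible into $h$ classes, and give the two ends of each edge in class $i$ the labels $\lambda=i$ and $\lambda=h+1-i$. In addition to $M$, join $u$ and $v$ whenever $\lambda(u)+\lambda(v)\le h$.

Each positive label occurs $n/h+O(1)$ times, and $h(h-1)/2$ ordered pairs of positive labels have sum at most $h$. This gives the number of edges. The vertex $r$ is adjacent to all others, so the graph is hypomatchable. If $h\ge2$, a vertex with label 1 is adjacent to an end of every edge of $M$, and so the graph is nonseparable.

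Give each edge $uv$ the weight $h+1-\lambda(u)-\lambda(v)$. This weight is 0 on $M$ and at least 1 elsewhere. Every perfect 2-matching has total weight
$$n(h+1)-2\sum_v\lambda(v)=h+1.$$
A nice odd cycle is a polygon of a perfect 2-matching, so it has at most $h+1$ edges outside $M$. Being odd, it has fewer edges in $M$ than outside $M$. Its length is therefore at most $2h+1$. □

The upper bound uses the fact that a nice path in a $P_k$-critical graph cannot make long detours.

**Lemma 5.2.** *In a $P_k$-critical graph $G$, a nice path whose ends are at distance $j$ has length at most $(k-1)j$.*

**Proof.** Let $P$ be a nice path with ends $u\ne v$, and let $M$ be a perfect matching of $G-V(P)$. Give cost 0 to the edges of the forest $P\cup M$, and distinct powers of 2 to all other edges. The two perfect matchings of any even cycle then have different costs.

For each vertex $w$, let $N_w$ be a cheapest perfect matching of $G-w$. For $w_1\ne w_2$, the symmetric difference $N_{w_1}\triangle N_{w_2}$ contains no cycle, since otherwise one of the two matchings could be improved. So it is a single even path from $w_1$ to $w_2$, and this path is nice. If $w_1w_2$ is an edge, the path closes to a nice odd cycle, whence $|N_{w_1}\triangle N_{w_2}|\le k-1$.

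Summing along a shortest path from $u$ to $v$ gives $|N_u\triangle N_v|\le(k-1)j$. Finally, $N_u$ and $N_v$ have cost 0, so $N_u\triangle N_v$ is the edge set of $P$. □

**Proof of Theorem 2.4.** Only the upper bound remains. Let $G$ be $P_k$-critical with $n$ vertices. Fix a vertex $r$ and a perfect matching $M$ of $G-r$, and write $v'$ for the mate of $v$. For each $v\ne r$, choose an even $M$-alternating path $Q_v$ from $r$ to $v$. It ends with the edge $v'v$.

Let $B(v)$ be the set of vertices of $Q_v$ whose distance from $v$ in $G$ is at most $2h$. Every final segment of $Q_v$ of even length is nice. Each vertex of $B(v)$ is the first or second vertex of such a segment, and the ends of that segment are at distance at most $k$. By Lemma 5.2,
$$|B(v)|\le k(k-1)+1\le k^2.$$

Say that two edges of $M$ *conflict* if one of them has an end $v$ such that $B(v)$ contains an end of the other. There are at most $k^2n$ conflicting pairs. Discard every edge of $M$ that conflicts with more than $\sqrt n$ others; there are at most $2k^2\sqrt n$ of these. Let $W$ be the set of ends of the remaining edges of $M$. Only $O(n^{3/2})$ edges of $G$ lie outside $G[W]$.

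A *chain* is an $M$-alternating path of $G[W]$ that begins and ends with edges of $M$ and contains no two conflicting edges. We claim:

(5.1) *No chain contains $h+1$ edges of $M$.*

Suppose that $F=u',u,\dots,w,w'$ is a chain with exactly $h+1$ such edges. All its vertices are within distance $2h$ of $u$ and of $w$. Since there are no conflicts, $Q_u$ meets $F$ only in $u',u$, and $Q_w$ meets $F$ only in $w,w'$.

Consider the perfect matchings $M_u=M\triangle E(Q_u)$ of $G-u$ and $M_w=M\triangle E(Q_w)$ of $G-w$. Both contain the $h-1$ edges of $M$ that lie on $F$ between $u$ and $w$. Also $uu'\in M_w$ and $ww'\in M_u$. Hence the even path from $u$ to $w$ in $M_u\triangle M_w$ contains $u'$ and $w'$, and avoids the vertices of $F$ between $u$ and $w$.

This path and the part of $F$ from $u$ to $w$ form an odd cycle through all $2h+2$ vertices of $F$. The matching $M_u$ perfectly matches the vertices outside the cycle. So $G$ has a nice odd cycle longer than $k$. This contradiction proves (5.1).

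Put $T=2h(\sqrt n+1)+1$, and define sets $L_1\supseteq L_2\supseteq\cdots$ by
$$L_1=W,\qquad L_{i+1}=\{v\in W:\ v'\text{ has at least }T\text{ neighbours in }L_i\}.$$
Consider a chain that has at most $h$ edges of $M$ and ends with $v,v'$, where $v\in L_{i+1}$. The edges of $M$ that lie on the chain, or conflict with an edge on it, cover fewer than $T$ vertices. So the chain extends to one ending with $v,v',u,u'$ for some $u\in L_i$. Starting from a vertex of $L_{h+1}$ and extending $h$ times would contradict (5.1). Thus $L_{h+1}$ is empty.

For $v\in W$, let $\lambda(v)\in\{1,\dots,h\}$ be the largest $i$ with $v\in L_i$, and put $\varphi(v)=\lambda(v)-\lambda(v')$. Since $v'\notin L_{\lambda(v')+1}$, the vertex $v$ has fewer than $T$ neighbours $u\in W$ with $\lambda(u)\ge\lambda(v')$. Hence all but $Tn=O(n^{3/2})$ of the edges $uv$ of $G[W]$ satisfy both $\lambda(u)<\lambda(v')$ and $\lambda(v)<\lambda(u')$. For these edges,
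$$\varphi(u)+\varphi(v)\le-2. \tag{5.2}$$

Now $\varphi(v')=-\varphi(v)$. Replacing $v$ by $v'$, we see that the number of ordered pairs satisfying (5.2) equals the number of unordered pairs in $W$ whose $\varphi$-values differ by at least 2.

The $2h-1$ possible values of $\varphi$ can be divided into $h$ groups of at most two consecutive integers. This divides $W$ into $h$ parts, and each unordered pair just counted meets two different parts. There are at most $(1-1/h)n^2/2$ such pairs. Every edge gives two ordered pairs, so at most $(1-1/h)n^2/4$ edges satisfy (5.2). □

## 6. Some remarks about sharpness

For $m\ge2$ and $j\ge1$, form a graph from an independent set $X$ of size $m$, an independent set $Y$ of size $m-1$, and one or more disjoint cliques of order $2j$. Join every vertex of $X$ to every vertex outside $X$.

This graph is nonseparable. It has a nice odd cycle through $X$, $Y$ and one whole clique. The other cliques can be added as odd ears, so the graph is hypomatchable.

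In any perfect 2-matching, the edges at $X$ have total value $2m$, of which $2m-2$ goes to $Y$. A polygon meeting two cliques would need four edges between $X$ and the cliques, which is impossible. Hence
$$c(G)=2m+2j-1. \tag{6.1}$$

**Remark 6.1.** *For every $d\ge2$ and every odd $n\ge2d+1$, equality can hold in Theorem 2.1. Consequently Corollary 2.2 is best possible for all odd $n>k\ge5$.*

**Proof.** Take $m=d$, $j=1$ and $(n-2d+1)/2$ cliques. The minimum degree is $d$, and (6.1) gives $c(G)=2d+1$. □

**Remark 6.2.** *The degree hypothesis of Theorem 2.1 cannot be waived at even one vertex. For each odd $d\ge3$ there are arbitrarily large nonseparable hypomatchable graphs with $c(G)=d+2$ in which all vertices but one have degree at least $d$.*

**Proof.** Take $m=2$ and $2j=d-1$. The exceptional vertex is the one in $Y$. □

**Remark 6.3.** *If cut vertices are allowed, a hypomatchable graph of minimum degree $d\ge2$ satisfies $c(G)\ge d+1$. For even $d$ there are arbitrarily large graphs with equality.*

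**Proof.** By Lemma 3.1(b), $G$ has a minimal trap $U$. As in the proof of Lemma 3.1(c), it cannot satisfy (T2). So it satisfies (T1), and we write $N_G(U)=\{v\}$. Choose a neighbour $u\in U$ of $v$. The path of Lemma 3.2 and the edge $uv$ form a nice odd cycle with at least $d+1$ vertices. For equality, take any number of copies of $K_{d+1}$ with one vertex in common. □

## References

[1] G. Cornuéjols and W. R. Pulleyblank, Perfect triangle-free 2-matchings, *Mathematical Programming Study* **13** (1980), 1–7.

[2] G. Cornuéjols and W. R. Pulleyblank, Critical graphs, matchings and tours or a hierarchy of relaxations for the travelling salesman problem, *Combinatorica* **3** (1983), 35–52.

[3] G. A. Dirac, Some theorems on abstract graphs, *Proceedings of the London Mathematical Society* (3) **2** (1952), 69–81.

[4] P. Erdős and T. Gallai, On maximal paths and circuits of graphs, *Acta Mathematica Academiae Scientiarum Hungaricae* **10** (1959), 337–356.

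[5] G. Fan, Long cycles and the codiameter of a graph, I, *Journal of Combinatorial Theory* **B 49** (1990), 151–180.

[6] M. Gorsky and C. Kuske, On non-planar, cycle-conformal graphs, arXiv:2602.07331 (2026).

[7] G. Hetyei, the bound on the number of edges of a graph with a unique perfect matching, as reported in [9, Section 5.3].

[8] L. Lovász, *Combinatorial Problems and Exercises*, North-Holland, 1979.

[9] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[10] G. Pap, Weighted restricted 2-matching, *Mathematical Programming* **119** (2009), 305–329.

[11] H.-J. Voss and C. Zuluaga, Maximale gerade und ungerade Kreise in Graphen I, *Wissenschaftliche Zeitschrift der Technischen Hochschule Ilmenau* **23** (1977), 57–70.
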